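# Rational Learning Leads to Exact Equilibrium: Two Players and Interior Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under absolute continuity, rational learning in a repeated game approaches approximate Nash equilibrium in the strong topology (Kalai and Lehrer) and the set of exact Nash equilibria in the weak topology (Sandroni). Levy showed by example that it need not approach exact equilibrium in the strong topology. I prove that with two players it does, on almost every path along which continuation payoffs eventually stay inside the set of subgame-perfect equilibrium payoffs, by a margin that vanishes with patience. On such a path, play merges with one exact subgame-perfect equilibrium. For patient players this covers any given compact convex subset of the interior of the feasible and individually rational set, and there learning and equilibrium have the same null events. Neither restriction can be dropped. With patient players the conclusion can fail, even under a grain of truth, at interior payoffs of every full-dimensional game with three or more players, and at the boundary in every prisoner's dilemma.

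Key words: Repeated Games, Bayesian Learning, Absolute Continuity, Exact Equilibrium.

## 1. Introduction

Kalai and Lehrer (93a, b) proved that optimizing players, when true play is absolutely continuous with respect to their beliefs, come to play almost like an ε-Nash equilibrium. Their approximation covers all events, however distant. Sandroni (98) obtained exact Nash equilibrium, under the weaker hypothesis of almost absolute continuity. His approximation covers only the near future, and the approximating equilibrium may change from one date to the next.

Neither result says that the path generated by learning is one that an equilibrium could have generated. Consider a coin whose probability of heads at toss $t$ is $1/2+1/(4\sqrt t)$. Its near future eventually looks like that of a fair coin. Yet some event has probability one for this coin and probability zero for a fair one.

Sandroni asked whether absolute continuity excludes any observable behavior compatible with convergence to equilibrium. I ask the same about the strongest coordination assumption of all. Does the hypothesis that players have been in one exact equilibrium from the outset exclude any behavior that learning can produce? If so, which feature of the game is responsible?

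Kalai and Lehrer had left open whether their theorem holds with exact equilibria. Levy (15) showed that in general it does not: learned play can remain singular to every equilibrium play. This paper shows that the answer is nevertheless positive on a large domain, and locates two obstacles to extending it.

Call a payoff vector *interior* if a ball around it, of radius proportional to $(1-\delta)/\delta$, consists of subgame-perfect equilibrium payoffs. Here $\delta$ is the common discount factor. As $\delta\to1$, these vectors fill the interior of the feasible and individually rational set. The results are as follows.

1. With two players, a subjective ε-equilibrium with interior continuation payoffs is within $O(\varepsilon)$, in the strong topology, of an exact subgame-perfect equilibrium.
2. With two players and absolute continuity, play merges with a single exact subgame-perfect equilibrium on almost every path whose continuation payoffs are eventually interior. On these paths, whatever has probability zero in all equilibria has probability zero under learning. This is the main result.
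3. The same holds for any number of players who agree about third parties, provided positive mixing probabilities are bounded away from zero. Under these two conditions, almost absolute continuity gives weak merging with a single equilibrium on the same paths.
4. With three or more patient players, result 2 fails in every game whose feasible and individually rational set has nonempty interior. It is enough that one player gives a small probability to one wrong theory about one opponent.
5. Without interior payoffs, result 2 fails in every prisoner's dilemma with patient players.

The positive results rest on a change of method. Sandroni perturbs beliefs toward the true play. I move play toward the beliefs, and arrange continuation payoffs so that each player is willing to do what his opponent expected of him.

## 2. The Model

### 2.1. The Stage Game

1. There are $n\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions, and $A=\prod_iA_i$.
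2. Payoffs are normalized so that $u_i:A\to[0,1]$. They are extended to mixed actions by taking expectations.
3. Player $i$'s minmax payoff, against independent mixed actions, is $m_i$. The set of feasible and individually rational payoffs is $F^*=\{w\in\operatorname{conv}u(A):w_i\ge m_i\text{ for all }i\}$.

### 2.2. The Infinitely Repeated Game

1. Actions are perfectly observed, and there is no public randomization. A path is $\omega=(a^0,a^1,\dots)$, and $\omega(t)$ is the history of its first $t$ profiles. Events are Borel sets of paths. The history $h$ followed by the profile $a$ is $ha$.
2. A profile $g$ of behavior strategies induces a measure $\mu_g$ on paths. The probability of a history is $\mu_g(h)$, the mixed action profile at $h$ is $g(h)$, and the continuation profile is $g_h$.
3. The discount factor is $\delta\in(0,1)$, and $\rho=(1-\delta)/\delta$. The payoff vector of $g$ is
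$$V(g)=\mathbb E_{\mu_g}\Big[(1-\delta)\sum_{t\ge0}\delta^tu(a^t)\Big].$$
4. $E$ is the set of payoff vectors of subgame-perfect equilibria, henceforth *perfect equilibria*.
5. Player $i$ uses the strategy $f_i$ and believes that the profile is $f^i=(f^i_1,\dots,f^i_n)$, where $f^i_i=f_i$.

## 3. The Motivating Example

Take a two-player game with rows $T,B$ and columns $L,R$. Suppose that every vector within $2\rho$ of $w$, in the maximum norm, belongs to $E$. By choosing a continuation equilibrium after the first-period profile $a$, we can make the total payoff equal to $w+U(a)$, for any $U(a)$ of norm at most $1-\delta$.

Set $U_1(B,L)=-\eta$ for a small $\eta>0$, and set all other entries to zero. Let player 1 toss a fair coin between $T$ and $B$, while player 2 plays $L$. This is not an equilibrium, because $B$ loses $\eta$.

Now let player 1 believe that after $(B,R)$ his opponent will act in player 1's interest forever. He values that cell at $w_1+\gamma$ for some $\gamma>0$. If he also gives $R$ probability $\eta/(\eta+\gamma)$, his coin toss is exactly optimal and his forecast is almost correct.

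The obvious repair is to correct his belief. He then abandons $B$, and the distribution of play moves by $1/2$, however small $\eta$ is.

A better repair makes a version of his belief true. Set $U_1(B,R)=1-\delta$, and let player 2, who is indifferent, really play $R$ with probability $\eta/(\eta+1-\delta)$. This is an exact equilibrium, and play has moved by only $O(\eta)$.

The example has a single error, and player 2 has an unused action with which to repair it. In general errors occur at infinitely many histories, and a player may already be using all his actions. The main step of the proof shows that an error can then be passed on to the next period in such a way that its expected size contracts.

## 4. Main Concepts and Results

**Definition 4.1** The *strong distance* between two measures is $\|\mu-\mu'\|=\sup_X|\mu(X)-\mu'(X)|$. The *weak distance* is $d(\mu,\mu')=\sum_{k\ge1}2^{-k}\|\mu-\mu'\|_k$, where $\|\cdot\|_k$ takes the supremum only over events determined by the first $k$ periods.

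**Definition 4.2** Strategies and beliefs $(f,f^1,\dots,f^n)$ form a *learning process* if each $f_i$ is a best response to $f^i_{-i}$, and $\mu_f(h)>0$ implies $\mu_{f^i}(h)>0$ for all $i$. Histories with $\mu_f(h)>0$ are *reachable*. The process is *absolutely continuous* if $\mu_f\ll\mu_{f^i}$ for all $i$.

**Definition 4.3** Let $E_k$ be the set of $w$ such that every vector within $k\rho$ of $w$, in the maximum norm, belongs to $E$. The elements of $E_4$ are the *interior payoffs*. Let
$$\Omega_f=\{\omega:\ V(f_{\omega(t)})\in E_4\text{ for all large }t\}.$$

The folk theorem of Fudenberg, Levine and Maskin (94), applied to perfect monitoring, says that any compact subset of $\operatorname{int}F^*$ lies in $E$ for all $\delta$ close to one. Applying it to a slightly larger compact set shows that the same is true of $E_4$.

The first result concerns forecasts that are already nearly correct.

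**Proposition 4.1** Let $n=2$. There is a constant $C$, depending only on $\delta$ and $|A|$, with the following property. Suppose that a learning process satisfies

1. $\|\mu_f-\mu_{f^i}\|\le\varepsilon$ for $i=1,2$, and
2. with $\mu_f$-probability at least $1-\varepsilon$, $V(f_{\omega(t)})\in E_4$ for all $t\ge0$.

Then $\|\mu_f-\mu_g\|\le C\varepsilon$ for some perfect equilibrium $g$.

Proof - See Appendix.

Condition 1 says that $f$ is a subjective ε-equilibrium. The bound covers the entire future, although the equilibrium may have to correct incentives at infinitely many dates.

**Definition 4.4** A learning process *leads to exact equilibrium* on an event $\Omega$ if there is a countable set $G$ of perfect equilibria with the following property. For $\mu_f$-almost every $\omega\in\Omega$, some $g\in G$ gives positive probability to every $\omega(t)$ and satisfies
$$\|\mu_{f_{\omega(t)}}-\mu_{g_{\omega(t)}}\|\to0.$$
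It *leads weakly* to exact equilibrium if this holds with $d$ in place of the strong distance.

The equilibrium $g$ may depend on the path. It does not depend on the date or on the desired accuracy, and it starts at date zero.

**Proposition 4.2** Let $n=2$. Every absolutely continuous learning process leads to exact equilibrium on $\Omega_f$. Moreover, if an event $N$ has probability zero in every perfect equilibrium, then $\mu_f(N\cap\Omega_f)=0$.

Proof - See Appendix.

Almost sure strong merging of beliefs with play implies absolute continuity (Kalai and Lehrer (94)). Hence, when $n=2$ and $\mu_f(\Omega_f)=1$, absolute continuity is necessary and sufficient for beliefs and play to merge strongly, almost surely, with one and the same perfect equilibrium.

The result can be put entirely in terms of observables. For $W\subset\mathbb R^n$, let $\Omega_W$ be the set of paths on which all limit points of the realized continuation payoffs $(1-\delta)\sum_{s\ge t}\delta^{s-t}u(a^s)$ belong to $W$.

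**Proposition 4.3** Let $n=2$, and let $W$ be a compact convex subset of $\operatorname{int}F^*$. For all $\delta$ close enough to one and every event $N\subset\Omega_W$, the following are equivalent:

1. $N$ has probability zero in every perfect equilibrium;
2. $N$ has probability zero in every absolutely continuous learning process.

Proof - See Appendix.

So, within $\Omega_W$, a test that almost surely accepts every equilibrium also almost surely accepts every absolutely continuous learning process. This is true even if the test sees the whole infinite path.

I now turn to weak merging and to more players.

**Definition 4.5** A learning process *merges weakly* if $d(\mu_{f_{\omega(t)}},\mu_{f^i_{\omega(t)}})\to0$, $\mu_f$-almost surely, for every $i$. It has *common conjectures* if $f^i_k(h)=f^j_k(h)$ for all distinct $i,j,k$ and all reachable $h$. It satisfies *assumption R* if, for some $\sigma>0$, every positive probability $f_i(h)(a_i)$ at a reachable history is at least $\sigma$.

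Common conjectures are automatic with two players. Assumption R is Sandroni's, who shows that under it weak merging is equivalent to almost absolute continuity.

**Proposition 4.4** Let $n\ge2$, and consider a learning process with common conjectures that satisfies R. If it merges weakly, it leads weakly to exact equilibrium on $\Omega_f$. If it is absolutely continuous, both conclusions of Proposition 4.2 hold.

Proof - See Appendix.

The last two results show that the restrictions in Proposition 4.2 are needed. In both, player 1's belief about one opponent is a mixture of strategies, identified with a behavior strategy by Kuhn's theorem. The mixture gives positive weight to the truth, so absolute continuity holds.

**Proposition 4.5** Let $n\ge3$ and $\operatorname{int}F^*\neq\emptyset$. For all $\delta$ close enough to one and every $\varepsilon\in(0,1)$, there is a learning process satisfying R such that

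1. all beliefs are correct, except that player 1 gives probability $1-\varepsilon$ to player 3's true strategy and $\varepsilon$ to one other strategy;
2. $V(f_h)\in E_4$ for every reachable $h$;
3. $\mu_{f_h}$ and $\mu_g$ are mutually singular for every reachable $h$ and every Nash equilibrium $g$.

Proof - See Appendix.

The reason is a difference of orders. A disagreement of size $\eta_k$ about a third player's coin is compatible with absolute continuity when $\sum\eta_k^2<\infty$. An equilibrium cannot make both opinions true. It must restore incentives through unused actions, with probabilities of order $\eta_k$, and these are eventually observed when $\sum\eta_k=\infty$.

A *prisoner's dilemma* is a game with two players and actions $C,D$ in which $u_1(DC)>u_1(CC)>u_1(DD)>u_1(CD)$ and $u_2(CD)>u_2(CC)>u_2(DD)>u_2(DC)$.

**Proposition 4.6** In every prisoner's dilemma, for all $\delta$ close enough to one and every $\varepsilon\in(0,1)$, there is a learning process in pure strategies such that

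1. player 2's belief is correct, and player 1 gives probability at least $1-\varepsilon$ to player 2's true strategy;
2. every Nash equilibrium gives probability zero to every tail of the realized path.

Proof - See Appendix.

## 5. Conclusion

The closest earlier result is the counterexample of Levy (15). Proposition 4.2 shows that, with two players and a common discount factor, any such example must have continuation payoffs outside $E_4$ infinitely often. Propositions 4.5 and 4.6 show that the phenomenon he discovered occurs throughout open classes of games. Levy also gives an example in a Bayesian game. With two players, private values and countably many types, play in a Bayesian equilibrium is an absolutely continuous learning process for each type profile of positive probability, so Proposition 4.2 applies there too.

The difference between two and three players goes back to Aumann and Brandenburger (95). In one-shot games they show that mutual knowledge of payoffs, rationality and conjectures makes two players' conjectures an equilibrium, while more players must also agree about third parties. A learner's conjecture may give positive probability to suboptimal behavior forever. Lemma A.3 shows that, at interior payoffs, the distance from conjectures to equilibrium is at most proportional to the total probability of such behavior. Its proof uses self-generation (Abreu, Pearce and Stacchetti (90)) and the idea of setting an opponent's value while keeping him indifferent (Piccione (02), Ely and Välimäki (02)).

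This paper does not address when uncoordinated players satisfy absolute continuity; see Nachbar (97), Foster and Young (01) and Norman (22). It shows what the assumption delivers once it is granted. For two players with interior payoffs, it delivers every almost sure implication of exact subgame-perfect equilibrium.

## Appendix

I use four standard facts.

*Fact 1* (Blackwell and Dubins (62)). If $\mu\ll\mu'$, the strong distance between their conditional distributions given $\omega(t)$ tends to zero, $\mu$-almost surely.

*Fact 2.* The ratio $\mu'(\omega(t))/\mu(\omega(t))$ has a finite limit $\mu$-almost surely. The restriction of $\mu$ to the set where the limit is positive is absolutely continuous with respect to $\mu'$. The rest of $\mu$ is singular to $\mu'$.

*Fact 3.* For uniformly bounded random variables $X_t$ on the space of paths, $\limsup_t\mathbb E[X_t\mid\omega(t)]\le\limsup_tX_t$ almost surely. (Apply martingale convergence to $\sup_{s\ge T}X_s$ and let $T\to\infty$.)

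Say that a mixed action profile $y$ and a map $c:A\to\mathbb R^n$ *equalize at* $w$ if
$$\sum_{a_{-i}}y_{-i}(a_{-i})\big[(1-\delta)u_i(a)+\delta c_i(a)\big]=w_i\qquad\text{for all }i\text{ and all }a_i\in A_i.$$

*Fact 4* (self-generation). Let $\mathcal T$ be a nonempty set of histories closed under taking initial segments. Assign a vector $w(h)\in E$ to each history in $\mathcal T$ and to each immediate successor of one. Suppose that, at each $h\in\mathcal T$, some $y(h)$ and the map $a\mapsto w(ha)$ equalize at $w(h)$. Play $y(h)$ on $\mathcal T$, and at the first history outside $\mathcal T$ start a perfect equilibrium with the assigned payoff. By the one-shot deviation principle, this is a perfect equilibrium with payoff $w(\emptyset)$.

Given a learning process, define the *subjective value* $v_i(h)$ as player $i$'s maximal payoff against $(f^i_{-i})_h$. Call $a_i$ *optimal at* $h$ if
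$$\sum_{a_{-i}}f^i_{-i}(h)(a_{-i})\big[(1-\delta)u_i(a)+\delta v_i(ha)\big]=v_i(h).\tag{1}$$
A best response remains one after every history to which the player gave positive probability. So, if $h$ is reachable, the continuation after $h$ is a learning process, $v_i(h)=V_i(f^i_h)$, and every action in the support of $f_i(h)$ is optimal at $h$.

**Lemma A.1.** Let $w\in E_2$ and $p\in[0,1)$. Let $S=\prod_iS_i\subset A$, let $\xi$ be a mixed action profile carried by $S$, and let $c:S\to E$. For $a_i\in S_i$ define the residual
$$r_i(a_i)=w_i-\sum_{a_{-i}\in S_{-i}}\xi_{-i}(a_{-i})\big[(1-\delta)u_i(a)+\delta c_i(a)\big].$$
Suppose that $(1-p)|r_i(a_i)|\le(1-\delta)p$ always, and that $r_i\equiv0$ whenever $S_{-i}=A_{-i}$. Then there are a profile $y$, with $y_j\ge(1-p)\xi_j$ for all $j$, and an extension $c:A\to E$ that equalize at $w$.

Proof - If $S_j=A_j$, let $y_j=\xi_j$. Otherwise let $y_j$ follow $\xi_j$ with probability $1-p$ and choose a fixed action outside $S_j$ with probability $p$. Let $q_i$ be the $y_{-i}$-probability that $a_{-i}\notin S_{-i}$. If $q_i=0$, the hypotheses give $r_i\equiv0$. Otherwise $q_i\ge p>0$.

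For $a\notin S$, put
$$U_i(a)=\frac{1-q_i}{q_i}\,r_i(a_i)\quad\text{if }a_i\in S_i\text{ and }q_i>0,$$
and $U_i(a)=0$ otherwise. Then $|U_i(a)|\le1-\delta$. Define $c(a)$ by $(1-\delta)u(a)+\delta c(a)=w+U(a)$. It is within $2\rho$ of $w$, so it lies in $E$.

An action $a_i\notin S_i$ yields $w_i$ against every $a_{-i}$. An action $a_i\in S_i$ yields $w_i-(1-q_i)r_i(a_i)+(1-q_i)r_i(a_i)=w_i$. q.e.d.

**Lemma A.2.** Suppose that $E_2\ne\emptyset$. For every history $h$ and perfect equilibrium $g'$, there is a perfect equilibrium $g$ with $\mu_g(h)>0$ and $g_h=g'$.

Proof - By induction it suffices to treat a history consisting of one profile $a$. Apply Lemma A.1 with any $w\in E_2$, $S=\{a\}$, $c(a)=V(g')$ and $p=1/(2-\delta)$. The hypotheses hold because residuals are at most one in absolute value and every player has an action outside $S_i$. Now use Fact 4, with $g'$ as the continuation after $a$. q.e.d.

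For two players, let $x=(f^2_1,f^1_2)$ be the profile in which each player behaves as the other expects, and let $\nu=\mu_x$. Call a profile $a$ *bad at* $h$ if some $a_i$ is not optimal at $h$, or if $v(ha)\notin E_3$. Let $\mathcal B$ be the event that $a^t$ is bad at $\omega(t)$ for some $t$.

**Lemma A.3.** Let $n=2$ and $v(\emptyset)\in E_3$. There is a perfect equilibrium $g$ with $\|\mu_g-\nu\|\le C_0\,\nu(\mathcal B)$, where $C_0$ depends only on $\delta$ and $|A|$.

Proof - Throughout, $j$ is the opponent of $i$. Since $E_3\ne\emptyset$, we have $\rho\le1/6$. Put
$$\theta=\frac{\rho^2}{4},\qquad\kappa=\frac{\theta(1-\delta)}{4|A|}.$$

*Step 1: a low reference payoff.* Let $\hat x_j$ be a mixed action that minmaxes $i$. Put $z_i=m_i+\rho$, and define $z_i'(a_i)$ by
$$(1-\delta)u_i(a_i,\hat x_j)+\delta z_i'(a_i)=z_i.\tag{2}$$
Equilibrium payoffs are individually rational, so every $w\in E_3$ has $2\rho\le w_i-z_i\le1$. Also
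$$z'_i(a_i)-z_i=\rho\,\big(z_i-u_i(a_i,\hat x_j)\big)\in[\rho^2,\rho].$$
Therefore
$$0\le\frac{w_i-z_i'(a_i)}{w_i-z_i}\le1-4\theta\qquad\text{for all }w\in E_3.\tag{3}$$

*Step 2: promises.* I define recursively a set of *tracked* histories. Each tracked $h$ has $v(h)\in E_3$ and carries a promised payoff $w(h)\in E$. Define the signed errors $e_i(h)$ by
$$w_i(h)=(1-e_i(h))\,v_i(h)+e_i(h)\,z_i,$$
and put $s(h)=|e_1(h)|+|e_2(h)|$. Let $\beta(h)$ be the $x(h)$-probability of a profile that is bad at $h$.

The empty history is tracked, with $w(\emptyset)=v(\emptyset)$ and hence $s(\emptyset)=0$. A tracked history is *active* if $s(h)+\beta(h)\le\kappa$. Only active histories will have tracked successors.

*Step 3: play at an active history.* Fix an active $h$, and omit it from $x,w,e,s,\beta$. The promise $w$ is within $s\le\rho$ of $v(h)$, so $w\in E_2$. Put $p=(s+\beta)/(2\kappa)\le1/2$.

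Let $\beta_i(a_i)$ be the $x_j$-probability that $(a_i,a_j)$ is bad. Its $x_i$-mean is $\beta$. Define
$$S_i=\{a_i:\ x_i(a_i)>s/\theta\text{ and }\beta_i(a_i)\le\theta\}.$$
Every action in $S_i$ is optimal, since a nonoptimal action has $\beta_i(a_i)=1$. By Markov's inequality,
$$\max\{s,\ \beta,\ x_i(A_i\setminus S_i)\}\le\frac{|A|(s+\beta)}{\theta}=\frac{(1-\delta)p}{2}.\tag{4}$$
In particular $S_i\ne\emptyset$.

First replace the subjective values at bad profiles. Put $\tilde v(a)=v(h)$ if $a$ is bad, and $\tilde v(a)=v(ha)$ otherwise. Thus $\tilde v(a)\in E_3$ for all $a$. Let
$$\Delta_i(a_i)=\sum_{a_j}x_j(a_j)\big[v_i(ha)-\tilde v_i(a)\big].$$
Then $|\Delta_i(a_i)|\le\beta_i(a_i)$. By (1), for $a_i\in S_i$,
$$\sum_{a_j}x_j(a_j)\big[(1-\delta)u_i(a)+\delta(\tilde v_i(a)+\Delta_i(a_i))\big]=v_i(h).\tag{5}$$

Next define $\xi_j$ and signed weights $\pi_j$.

- If $S_j\ne A_j$, let $\xi_j$ be $x_j$ conditioned on $S_j$, and let $\pi_j\equiv0$.
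- If $S_j=A_j$, let
$$\xi_j=(1-e_i)x_j+e_i\hat x_j,\qquad\pi_j(a_j)=\frac{e_i\,\hat x_j(a_j)}{\xi_j(a_j)}.$$

In the second case $|e_i|<\theta x_j(a_j)$ for every $a_j$. Hence $\xi_j\ge(1-\theta)x_j>0$, so $\xi_j$ is a mixed action even if $e_i<0$, and $|\pi_j|\le2\theta$. In both cases
$$\|\xi_j-x_j\|\le\frac{(1-\delta)p}{2},\qquad\sum_{a_j}x_j(a_j)|\pi_j(a_j)|\le\frac{|e_i|}{1-\theta}.\tag{6}$$

For $a\in S=S_1\times S_2$, put
$$c_i(a)=(1-\pi_j(a_j))\big(\tilde v_i(a)+\Delta_i(a_i)\big)+\pi_j(a_j)\,z_i'(a_i).$$
Then $c(a)$ is within $4\theta\le\rho$ of $\tilde v(a)$, so $c(a)\in E$.

Consider the residuals of Lemma A.1. If $S_j=A_j$, then $\xi_j(1-\pi_j)=(1-e_i)x_j$ and $\xi_j\pi_j=e_i\hat x_j$. By (2) and (5), each $a_i\in S_i$ yields $(1-e_i)v_i(h)+e_iz_i=w_i$, so $r_i\equiv0$. If $S_j\ne A_j$, then (4), (5) and (6) give
$$|r_i(a_i)|\le|e_i|+\|\xi_j-x_j\|\le(1-\delta)p.$$

Lemma A.1 therefore provides $y(h)$ and an extension $c:A\to E$ that equalize at $w$. Since $\|y_j(h)-\xi_j\|\le p$, we have $\|y(h)-x(h)\|\le3p$ as distributions on $A$.

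Set $w(ha)=c(a)$ for every $a$. Declare $ha$ tracked if $a\in S$ and $a$ is not bad. By (4), the $x(h)$-probability of an untracked successor is at most $2p$.

This completes the recursion. Fact 4, applied to the active histories, gives a perfect equilibrium $g$. If the empty history is not active, let $g$ be any perfect equilibrium.

*Step 4: errors contract.* At a tracked successor $ha$ of an active history,
$$e_i(ha)=\frac{v_i(ha)-c_i(a)}{v_i(ha)-z_i}=\frac{\pi_j(a_j)\big(v_i(ha)-z_i'(a_i)\big)-(1-\pi_j(a_j))\Delta_i(a_i)}{v_i(ha)-z_i}.$$
By (3), and because the denominator is at least $2\rho$,
$$|e_i(ha)|\le(1-4\theta)|\pi_j(a_j)|+\beta_i(a_i)/\rho.$$
Average with respect to $x(h)$, use (6) and $(1-4\theta)/(1-\theta)\le1-\theta$, and add over the two players:
$$\sum_{a:\ ha\text{ tracked}}x(h)(a)\,s(ha)\le(1-\theta)s(h)+2\beta(h)/\rho.\tag{7}$$

A tracked history contains no bad step. So the events "$h$ occurs and is followed by a bad profile", for tracked $h$, are disjoint subsets of $\mathcal B$. Hence
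$$\sum_{h\text{ tracked}}\nu(h)\beta(h)\le\nu(\mathcal B).$$
Let $I_T$ be the sum of $\nu(h)s(h)$ over tracked histories of length at most $T$. Then $I_0=0$, and (7) gives $I_{T+1}\le(1-\theta)I_T+2\nu(\mathcal B)/\rho$. It follows that $I_T\le2\nu(\mathcal B)/(\rho\theta)$ for all $T$.

*Step 5: coupling.* Generate one path from $x$ and one from $g$, coupling the next profiles optimally as long as the two histories agree. The paths are identical if they remain together in the active set forever.

At an active $h$, the probability that they separate or move to an untracked history is at most $5p\le3(s(h)+\beta(h))/\kappa$. At a tracked history that is not active, the last expression exceeds one. The probability that both paths reach $h$ is at most $\nu(h)$. Therefore
$$\|\mu_g-\nu\|\le\frac3\kappa\sum_{h\text{ tracked}}\nu(h)\big(s(h)+\beta(h)\big)\le\frac3\kappa\Big(1+\frac2{\rho\theta}\Big)\nu(\mathcal B).$$
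q.e.d.

**Proof of Proposition 4.1** We may assume $(1+4/\rho)\varepsilon<1$, since otherwise any perfect equilibrium will do.

For reachable $h$, put $L_i=\mu_{f^i}(h)/\mu_f(h)$. Then $\nu(h)/\mu_f(h)=L_1L_2$, and
$$(1-L_1L_2)^+\le(1-L_1)^++(1-L_2)^+.$$
Taking $\mu_f$-expectations over histories of length $t$ gives $\|\mu_f-\nu\|_t\le2\varepsilon$. Letting $t\to\infty$ gives $\|\mu_f-\nu\|\le2\varepsilon$.

For reachable $h$ we have $|v_i(h)-V_i(f_h)|\le\|\mu_{f^i_h}-\mu_{f_h}\|$. By the triangle inequality, $\mu_f(h)\|\mu_{f^i_h}-\mu_{f_h}\|$ is at most the mass that the variation measure $|\mu_f-\mu_{f^i}|$ gives to paths beginning with $h$. The total mass of that measure is at most $2\varepsilon$. Sum over the minimal reachable histories at which $|v_i(h)-V_i(f_h)|>\rho$. The $\mu_f$-probability of ever meeting one is then at most $2\varepsilon/\rho$.

So, with $\mu_f$-probability at least $1-(1+4/\rho)\varepsilon>0$, we have $v(\omega(t))\in E_3$ for all $t$. In particular $v(\emptyset)\in E_3$. Under $\mu_f$ only optimal actions are taken, so $\mu_f(\mathcal B)\le(1+4/\rho)\varepsilon$ and $\nu(\mathcal B)\le(3+4/\rho)\varepsilon$. Lemma A.3 gives the result with $C=2+C_0(3+4/\rho)$. q.e.d.

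**Proof of Proposition 4.2** Assume $E_4\ne\emptyset$, since otherwise $\Omega_f$ is empty. Let $\Omega_s$ be the event that $V(f_{\omega(t)})\in E_4$ for all $t\ge s$. These events increase to $\Omega_f$. By Lévy's zero-one law, $\mu_f(\Omega_s\mid\omega(t))\to1$ almost surely on $\Omega_s$. Hence $\mu_f(\Omega_t\mid\omega(t))\to1$ almost surely on $\Omega_f$.

Together with Fact 1, this shows that the continuation after $\omega(t)$ satisfies the hypotheses of Proposition 4.1 with $\varepsilon$ tending to zero. Thus, almost surely on $\Omega_f$,
$$\inf_{g\text{ perfect}}\|\mu_{f_{\omega(t)}}-\mu_g\|\to0.\tag{8}$$

For each reachable $h$ at which this infimum is below $1/2$, Lemma A.2 gives a perfect equilibrium $g$ with $\mu_g(h)>0$ and $\|\mu_{f_h}-\mu_{g_h}\|<1/2$. Choose one for each such $h$, and let $G$ be the resulting countable set.

Suppose that $N$ is null for every $g\in G$ and that $\mu_f(N\cap\Omega_f)>0$. By (8) and Lévy's law, one of these histories $h$ has $\mu_f(N\mid h)>1/2$. The corresponding $g$ has $\mu_g(N\mid h)>0$, a contradiction. This proves the second assertion.

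For $g\in G$, the Lebesgue decomposition gives an event $X_g$ with $\mu_g(X_g)=1$ and $\mu_f(\cdot\cap X_g)\ll\mu_g$. The complement of $\bigcup_gX_g$ is null for every $g\in G$. So the sets $X_g$ cover $\Omega_f$ up to a $\mu_f$-null set.

If $\mu_f(X_g)>0$, the measure $\mu_f(\cdot\mid X_g)$ is absolutely continuous with respect to both $\mu_f$ and $\mu_g$. For almost every $\omega\in X_g$, every $\omega(t)$ therefore has positive $\mu_g$-probability, and two applications of Fact 1 give $\|\mu_{f_{\omega(t)}}-\mu_{g_{\omega(t)}}\|\to0$. q.e.d.

**Proof of Proposition 4.3** An equilibrium with correct beliefs is an absolutely continuous learning process, so 2 implies 1.

For the converse, take $\delta$ large enough that a fixed neighborhood of $W$ lies in $E_4$. Let $X_t$ be the distance from the realized continuation payoff at date $t$ to $W$. Since $W$ is convex,
$$\operatorname{dist}\big(V(f_{\omega(t)}),W\big)\le\mathbb E_{\mu_f}[X_t\mid\omega(t)].$$
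By Fact 3 the right side tends to zero almost surely on $\Omega_W$. Hence $\Omega_W\subset\Omega_f$ up to a null set, and Proposition 4.2 applies. q.e.d.

**Proof of Proposition 4.4** For reachable $h$, let $x_k(h)$ be the common conjecture about player $k$, and let $S_k$ be the support of $f_k(h)$. Let $\xi_k(h)$ be $x_k(h)$ conditioned on $S_k$. By Definition 4.2 it is positive on all of $S_k$. Put
$$p(h)=\frac1{1-\delta}\sum_kx_k(h)(A_k\setminus S_k).$$
Call a reachable $h$ *regular* if $p(h)\le1/2$, $v(h)\in E_2$, and $v(ha)\in E_2$ for all $a\in S=\prod_kS_k$.

At a regular $h$, apply Lemma A.1 with $w=v(h)$, $\xi=\xi(h)$, $c(a)=v(ha)$ and $p=p(h)$. By (1), the residuals are at most $(1-\delta)p(h)$ in absolute value, and $r_i\equiv0$ if $S_{-i}=A_{-i}$. Call the resulting profile $y(h)$.

For each regular $h_0$, Fact 4 gives a perfect equilibrium of the game after $h_0$ that plays $y(h)$ as long as all histories since $h_0$ have been regular. By Lemma A.2 it is the continuation of a perfect equilibrium that reaches $h_0$ with positive probability. Let $G$ be the countable set of these equilibria.

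Assume weak merging. Then, almost surely, $p(\omega(t))\to0$. Because payoffs are discounted, also $v(\omega(t))-V(f_{\omega(t)})\to0$. So almost surely on $\Omega_f$ we have $v(\omega(t))\in E_2$ for all large $t$. By the conditional Borel–Cantelli lemma, almost surely on $\Omega_f$,
$$\sum_t\mu_f\big(v(\omega(t+1))\notin E_2\mid\omega(t)\big)<\infty.$$
By R, each term is either zero or at least $\sigma^n$. Hence $\omega(t)$ is regular from some date $T$ on.

The equilibrium $g\in G$ attached to $\omega(T)$ gives positive probability to every $\omega(t)$ and plays $y(\omega(t))$ for $t\ge T$. So $D_t=\|g(\omega(t))-f(\omega(t))\|$ tends to zero along this path. For each fixed $g$ and $k$, coupling gives
$$\|\mu_{f_{\omega(t)}}-\mu_{g_{\omega(t)}}\|_k\le\mathbb E_{\mu_f}[D_t+\dots+D_{t+k-1}\mid\omega(t)].$$
By Fact 3 this tends to zero almost surely on $\{D_t\to0\}$. Since $G$ is countable, the first assertion follows.

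Now assume absolute continuity, which implies weak merging by Fact 1. Under $\mu_f$, each product
$$\ell_k(t)=\prod_{s<t}\frac{x_k(\omega(s))(a_k^s)}{f_k(\omega(s))(a_k^s)}$$
is a nonnegative supermartingale, and so has a finite limit. By Fact 2, $\prod_{k\ne i}\ell_k(t)$ has a positive limit for every $i$. Hence every $\ell_k(t)$ has a positive limit.

The same product with $\xi_k$ in place of $x_k$ is a nonnegative martingale, and also has a finite limit. Dividing, we get $\prod_sx_k(\omega(s))(S_k)>0$, where $S_k$ is the support at $\omega(s)$. Thus $\sum_sp(\omega(s))<\infty$ almost surely.

Since $y_k\ge(1-p)x_k$ on $S_k$, the ratio $\mu_g(\omega(t))/\mu_f(\omega(t))$ has a positive limit for the $g$ found above. Let $X_g$ be the set on which this limit is positive. These sets cover $\Omega_f$ up to a null set, and $\mu_f(\cdot\cap X_g)\ll\mu_g$ by Fact 2. The assertion on null events follows at once. Merging follows as in the last paragraph of the proof of Proposition 4.2. q.e.d.

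**Proof of Proposition 4.5** Choose $w^*$ and $r>0$ such that the closed Euclidean ball of radius $2r$ around $w^*$ lies in $\operatorname{int}F^*$. Let $Z$ be the concentric ball of radius $r$. Take $\delta$ large enough that $Z\subset E_4$ and $n\rho\le r^2/4$. Choose $L_0$ with $(1-2\rho)^{L_0}\le1/8$, and put $L_k=L_0+k$ and $\gamma=(1-\delta)/2$.

*Play.* Block $k=1,2,\dots$ consists of one random period followed by $L_k$ pure periods. In the random period, each of players 1, 2 and 3 tosses a fair coin between two actions labelled $\pm1$. Any other players take fixed actions. Let $b_l$ be player 3's action in the random period of block $l$, and put
$$M_k=\prod_{l<k}\Big(1+\frac{b_l}{l+1}\Big),\qquad\eta_k=\frac1{k+1}\cdot\frac{\varepsilon M_k}{1-\varepsilon+\varepsilon M_k}.$$

Define a state $w(h)$ by $w(\emptyset)=w^*$ and
$$(1-\delta)u(a)+\delta w(ha)=w(h)+U(a).\tag{9}$$
In pure periods $U=0$. In the random period of block $k$,
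$$U_1(a)=\gamma a_1(a_3-\eta_k),\qquad U_2(a)=\gamma a_2a_3,\qquad U_i(a)=0\quad(i\ge3).$$
In a pure period, play a profile that maximizes $(w(h)-w^*)\cdot u(a)$. The first player to leave the prescribed supports alone is minmaxed forever. After simultaneous departures, play is arbitrary.

The state stays in $Z$. To see this, let $D\le r$ be its distance from $w^*$ before a pure period. The chosen profile has $(w-w^*)\cdot(u(a)-w^*)\ge2rD\ge2D^2$, and the next state is $w+\rho(w-u(a))$. Its squared distance from $w^*$ is therefore at most $(1-2\rho)D^2+n\rho^2$. So pure periods keep the state in $Z$, and $L_0$ of them bring it within $r/2$ of $w^*$. A random period moves it by at most $2\rho\sqrt n\le r/2$.

Since $U$ has mean zero under $f$, (9) gives $V(f_h)=w(h)\in E_4$ at every reachable $h$.

*Beliefs.* Player 1 gives probability $\varepsilon$ to the theory that player 3 follows $f_3$, except that $b_k$ has mean $1/(k+1)$. He gives the remaining probability to $f_3$. By Bayes' rule his expectation of $b_k$ is $\eta_k$. All other beliefs are correct.

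Each player $i$ thus expects $U_i$ to be zero after each of his prescribed actions. By (9), every strategy that uses only those actions gives him $w_i(h)$. Any other action gives at most $(1-\delta)+\delta m_i<m_i+r\le w_i(h)$. So this is a learning process, and it satisfies R and properties 1 and 2.

The series $\sum_lb_l/(l+1)$ converges almost surely and has square-summable terms. Hence $M_k$ has a positive limit, and
$$\sum_k\eta_k=\infty\quad\text{almost surely.}\tag{10}$$

*Singularity.* The argument follows Kakutani (48). Let a Nash equilibrium be played after some reachable history. Consider the start of a later block $k$, at a history that has positive probability both under this equilibrium and under $f$. The continuation there is again a Nash equilibrium.

Under $f$ the block has eight equally likely outcomes, indexed by its first profile $a$. Let $P(a)$ be their equilibrium probabilities, and put
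$$\ell=1-\sum_aP(a),\qquad\varphi_k=\sum_a\sqrt{P(a)/8}.$$
Then $2(1-\varphi_k)=\ell+\sum_a\big(\sqrt{P(a)}-\sqrt{1/8}\big)^2$. I claim that
$$\gamma\eta_k\le200(1-\varphi_k)+2\delta^{L_k}.\tag{11}$$

If some $P(a)<1/16$, then $1-\varphi_k>1/200$ and (11) holds. Suppose instead that all $P(a)\ge1/16$. Let $\xi$ be the equilibrium's first mixed action profile conditioned on the prescribed supports. It is a product measure. Let $\bar a_3$ be the mean of $a_3$ under $\xi$.

Fix $i\in\{1,2\}$ and $a_i\in\{-1,1\}$. This action has probability at least $1/4$. Conditional on it, the block fails to be one of the eight outcomes with probability at most $4\ell$. On the outcome indexed by $a$, (9) shows that player $i$'s total payoff is within $\delta^{L_k}$ of $w_i+U_i(a)\in[0,1]$. So his expected payoff from $a_i$ is within $4\ell+\delta^{L_k}$ of $w_i+U_i(a_i,\xi_{-i})$.

Players 1 and 2 are each indifferent between their two actions. Therefore
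$$\gamma|\bar a_3-\eta_k|\le4\ell+\delta^{L_k},\qquad\gamma|\bar a_3|\le4\ell+\delta^{L_k}.$$
Adding these and using $\ell\le2(1-\varphi_k)$ proves (11).

Let $\Lambda_k$ be the likelihood ratio of the equilibrium to the true play at the start of block $k$. Under the true play, $\sqrt{\Lambda_k}/\prod_{l<k}\varphi_l$ is a nonnegative supermartingale, where the product runs over the blocks just considered and the process is set to zero once $\Lambda_k=0$. It is therefore almost surely bounded.

On almost every path where $\Lambda_k$ never vanishes, (10) and (11) give $\prod_l\varphi_l=0$. So $\Lambda_k\to0$ almost surely, and Fact 2 gives singularity. q.e.d.

**Proof of Proposition 4.6** Subtract constants so that $u(DD)=(0,0)$. Each player's payoffs still lie in an interval of length one, and both minmax payoffs are zero. Put $\tau=u_1(DC)$.

The profile $CD$ uniquely maximizes $u_2$ and uniquely minimizes $u_1$. Increase $\lambda$ from zero until another profile $a^*$ also maximizes $\lambda u_1+u_2$, and let $M$ be the maximum. Then $\lambda>0$, $M>0$ and $a^*\in\{CC,DC\}$.

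Choose constants in the following order.

- Take $\kappa>0$ with $4\kappa<u_1(CC)$ and $12\lambda\kappa+4\kappa/\tau+\kappa\le M/2$.
- Take any $\delta\ge3/4$ with $\rho\le\kappa$.
- Take integers $J$ and $L_0$ with $3\kappa\le(1-\delta^J)\tau\le4\kappa$ and $\delta^{L_0}\le\kappa$. Put $L_k=L_0+k$.
- Put $\eta_k=\eta/k^2$ and $q_k=2\eta_k/\tau$. Here $\eta>0$ is small enough that $\sum_kq_k\le\varepsilon$ and $\eta\le(1-\delta)\min\{-u_1(CD),\ \tau-u_1(CC)\}$.

*The path.* I define a path $(z^t)$ together with numbers $s_t$. Block $k$ has a first phase of $L_k$ periods and a second phase of $J$ periods.

The first phase starts with $s=-\eta_k$. In each period, play $CD$ if $s<\kappa$ and $a^*$ otherwise. Then update $s$ to $s'$ by
$$s=(1-\delta)u_1(z)+\delta s'.\tag{12}$$
Playing $CD$ raises $s$ by at most $\rho$, and playing $a^*$ lowers it by at most $\rho$. The first update makes $s$ nonnegative. So every updated value lies in $[0,2\kappa]$.

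In the second phase play $DC$. When $j$ of its periods remain, including the current one, put $s=(1-\delta^j)\tau-\delta^j\eta_{k+1}$. The phase thus begins with a value in $[2\kappa,4\kappa]$.

It follows that
$$s_t\le(1-\delta)u_1(z^t)+\delta s_{t+1}\quad\text{for all }t.\tag{13}$$
Equality holds except at the end of each first phase, where the gap is at most $4\kappa$.

Both players follow the path until someone leaves it, and play $D$ forever afterward.

*Player 2 optimizes.* Let $W(t)$ be the continuation payoff of the path. The gaps in (13) are at least $L_0$ periods apart, so $W_1(t)\le4\kappa+4\kappa/(1-\kappa)\le12\kappa$.

First-phase profiles lie on the line $\lambda w_1+w_2=M$, and $\lambda u_1(DC)+u_2(DC)\ge M-1$. From any date, the second phases have total discounted weight at most $4\kappa/\tau+\kappa$. Hence
$$W_2(t)\ge M-12\lambda\kappa-4\kappa/\tau-\kappa\ge M/2\ge1-\delta.$$
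A deviation yields at most $1-\delta$.

*Player 1 optimizes.* His belief differs from the truth in one respect. At the start of block $k$, if nobody has yet left the path, he expects player 2 to play $C$ instead of $D$ with probability $q_k$. If the resulting profile is $CC$, he expects $C$ forever. After any other departure he expects $D$ forever. This belief is a mixture that gives weight $\prod_k(1-q_k)\ge1-\varepsilon$ to the true strategy.

Off the path, $D$ forever is optimal. Let $Y_t$ be his subjective payoff from following his strategy at date $t$ on the path. It satisfies $Y_t=(1-\delta)u_1(z^t)+\delta Y_{t+1}$, except at the start of a block. There the right side has weight $1-q_k$, and a payoff of at least $\delta\tau>s_t$ has weight $q_k$. By (13) and discounting, $Y_t\ge s_t$ for all $t$.

There are four cases to check.

- At the start of block $k$, a deviation yields $q_k(1-\delta)\tau$, and $Y_t\ge q_k\delta\tau-\eta_k\ge q_k(1-\delta)\tau$.
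- At other dates with $z^t=CD$, a deviation yields $0\le s_t$.
- At first-phase dates with $z^t=a^*$, it yields at most $1-\delta\le\kappa\le s_t$.
- In a second phase, it yields $(1-\delta)u_1(CC)\le(1-\delta)\tau-\eta\le s_t$.

So this is a learning process with property 1.

*No equilibrium follows the path.* Suppose that a Nash equilibrium gives positive probability to some tail of the path. Let $p_i(t)$ be the probability that player $i$ departs at date $t$, given no earlier departure, and put $p(t)=p_1(t)+p_2(t)$. Then $p_i(t)<1$ and $\sum_tp(t)<\infty$. Let $w(t)$ be the equilibrium's continuation payoff along the path. Each of these continuations is a Nash equilibrium, so $w_1(t)\ge0$.

Fix a block $k$ in this tail. Number its first-phase dates $0,\dots,L-1$, where $L=L_k$. Let $\hat s_0,\dots,\hat s_L$ be the values generated by (12), and put
$$\hat w(t)=(\hat s_t,\ M-\lambda\hat s_t),\qquad e(t)=w(t)-\hat w(t).$$
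The vectors $\hat w(t)$ are feasible, and $\hat w(t)=(1-\delta)u(z^t)+\delta\hat w(t+1)$ for $t<L$. In the maximum norm, $|e(t)|\le p(t)+\delta|e(t+1)|$ and $|e(L)|\le1$. Writing $\bar p(j)=p(j)$ for $j<L$ and $\bar p(L)=1$, we get
$$|e(t)|\le Q(t):=\sum_{j=t}^L\delta^{j-t}\bar p(j).$$

Let $o(t)$ be the equilibrium payoff vector from date $t$ on when player 2 alone departs at $t$. Conforming is optimal for player 1, so
$$e_1(t)=(1-p_2(t))\,\delta e_1(t+1)+p_2(t)\big(o_1(t)-\hat s_t\big).$$
If $p_2(t)>0$, departing is optimal for player 2, so
$$o_2(t)\ge w_2(t)-p_1(t)\ge\hat w_2(t)-2Q(t).$$
Feasibility gives $\lambda o_1(t)+o_2(t)\le M$, and hence $o_1(t)-\hat s_t\le2Q(t)/\lambda$. In all cases, therefore,
$$e_1(t)^+\le\delta\,e_1(t+1)^++(2/\lambda)\,p(t)Q(t).$$

Now $e_1(0)=w_1(0)+\eta_k\ge\eta_k$. Iterate, and use $\delta^j\le\delta^{t/2}\delta^{j/2}$ for $j\ge t$:
$$\eta_k\le\delta^L+\frac2\lambda\sum_{t<L}\sum_{j=t}^L\delta^jp(t)\bar p(j)\le\Big(1+\frac2\lambda\Big)\Big(\sum_{j=0}^L\delta^{j/2}\bar p(j)\Big)^2.$$
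So the sum of $p(t)$ over block $k$ is at least
$$\frac1k\sqrt{\frac{\eta}{1+2/\lambda}}-\delta^{L_k/2}.$$
Summing over $k$ gives $\sum_tp(t)=\infty$, a contradiction. q.e.d.
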